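# Inductive knowledge under limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procedure that selects the tightest model containing $N$ independent observations errs on a new one with probability at most $c/(N+1)$, provided that $c$ "dominant" observations always suffice to reconstruct its output. This article determines what is left of that guarantee when the observations are read only once and the memory has room for $m$ of them. We consider finite attribute spaces of any size, and *faithful* learners, which must return a model that the procedure builds from some subset of the data. For $17c^2\lceil\log_2N\rceil\le m\le N$, the best achievable worst-case probability of error equals $c^2/(N+cm)$ within absolute constant factors. The upper bound comes from an exact simulation: the law of the model built from a Poisson sample of mean size $s$ is reproduced by reading at most $2(c+1)s$ observations on average and keeping $O(c^2\log s)$ of them with high probability. The lower bound already holds for convex programs in $c$ variables, however the memory is encoded. Finally, a faithful learner that accommodates every observation on arrival, and never returns to a tighter model, has worst-case probability of error at least $1/[100(m+2^{-c}N)]$. With a limited memory, disregarding some refutations can therefore bring a gain exponential in $c$.

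**Keywords** Inductive methods · Dominance · Bounded memory · Scenario optimization · Refutation

## 1 Introduction

Many models are determined by a few of the observations from which they are built. Campi (2023) calls these observations *dominant*, and calls their largest possible number $c$ the *complexity* of the procedure. He shows that a model built from $N$ observations fails on a new case with probability at most $c/(N+1)$, whatever the population. He then reads this result as a justification of the practice of revising a theory as observations accumulate.

This reading presupposes a complete archive. Which observations are dominant is known only in hindsight, because one that is irrelevant today may become dominant after the next revision. A learner who cannot keep everything must decide what to discard before knowing what will matter. Three questions arise:

- can the model of a large sample be obtained without storing the sample?
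- how much reliability is necessarily lost by forgetting?
- should a learner who forgets revise its model at every refutation?

We answer them for independent observations and for learners whose final model is one that the procedure builds from part of the data.

The first answer is affirmative in distribution. A memory of order $c^2\log s$ suffices to reproduce the model of a sample of mean size $s$, at the cost of reading of the order of $cs$ observations.

The second answer is that this factor $c$ cannot be avoided. Over the whole range of memories from order $c^2\log N$ to $N/c$, the best worst-case probability of error is of order $c^2/N$. Within this range, enlarging the memory gains at most a constant factor.

The third answer is negative. Accepting every refutation, and never retracting a revision, can turn the factor $c^2$ into $2^c$.

The bound with unlimited memory goes back to Gärtner and Welzl (2001) and Calafiore and Campi (2005). Its refinements, such as Campi and Garatti (2023) and the sharp tail bound of Calafiore (2026), also concern a model computed from the entire sample.

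The closest work on memory originates in the reweighting algorithm of Clarkson (1995). Chan and Chen (2007) and Assadi et al. (2019) solve linear programs and related problems in small memory, but they read the *same* data several times. Learners that store only a few examples were studied by Floyd (1989). Keeping only the current dominant observations corresponds to a random pivoting process, analyzed for complexity two by Gärtner et al. (2003) and Milatz (2017). Boosting by filtering, Schapire (1990) and Freund (1995), reads the data once with little memory, but returns a vote among many models.

We borrow from Clarkson the doubling of weights, and the remark that every provisional model excludes a dominant observation. The new step is to simulate repeated readings of one sample by a single reading of fresh data, with an optimal number of observations. To our knowledge, the two lower bounds are also new.

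The article is organized as follows. Section 2 presents the simulation and the relation between memory and reliability. Section 3 deals with learners that accept every refutation. Section 4 discusses the results and their limits. All derivations are in Sect. 5.

## 2 Memory and reliability

### 2.1 Models, procedures and complexity

Members of a population are identified with their attributes, which range over a finite set $\mathcal X$ with $Q$ elements. None of our bounds depends on $Q$. Observations $x_1,x_2,\ldots$ are drawn independently from an unknown probability $\mu$ on $\mathcal X$.

A *model* is a subset $M$ of $\mathcal X$. Its *risk* is $V(M)=\mu(\mathcal X\setminus M)$, and its reliability is $1-V(M)$. We are given a class $\mathcal M$ of models, with $\mathcal X\in\mathcal M$. The class is totally ordered by a criterion of parsimony, ties being resolved once and for all. We write $M\prec M'$ when $M$ is tighter than $M'$ according to this criterion. The *procedure* $P$ maps a sample $S$ to the tightest model $P(S)$ that contains it. Repetitions in $S$ play no role.

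**Definition 1** (*complexity*; Campi, 2023) A subset $D\subseteq S$ is *dominant* for $S$ if $P(D)=P(S)$. The least size of a dominant subset is $c(P,S)$, and $c(P)=\max_S c(P,S)$. ∗

If $c(P)\le c$ and $S$ consists of $N$ observations, then

$$
\mathbb E\,V(P(S))\le \frac{c}{N+1}. \tag{1}
$$

The short argument is recalled in Sect. 5.1.

**Example 1** (*smallest disk*) Let $\mathcal X$ be a fine grid in the plane, and describe a sample by the smallest disk that contains it. The complexity is at most 3. As the disk grows its center moves, so a point inside the present disk may fall outside a later one. Discarding the points that are not dominant at present therefore changes the final model. ∗

### 2.2 Learners with a limited memory

**Definition 2** (*learner*) A *learner with memory $m$* has $m$ slots. Each slot is blank or holds an element of $\mathcal X$, and all are initially blank. When $x_t$ arrives, the content of the slots is replaced by an arbitrary function of the old content, of $x_t$, of $t$, and of a random seed independent of the data. After $N$ observations, the learner returns a model $\hat M$ that is a function of the content and of the seed.

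The learner is *faithful* if, for all data and all seeds, $\hat M=P(D)$ for some $D\subseteq\{x_1,\ldots,x_N\}$. ∗

The slots need not hold actual observations. They may encode any summary of the past that takes at most $(Q+1)^m$ values, and computation is unrestricted.

Some condition on the output is indispensable, since the uninformative model $\mathcal X$ has risk zero. Faithfulness keeps the parsimony built into $P$: the returned model must be the tightest description of cases that really occurred.

### 2.3 Reproducing the model of a sample without storing it

Fix a real number $s\ge2$ and put $H=2\lceil\log_2s\rceil$. Choose $n\in(0,s]$ so that the numbers

$$
a_h=\min\{2^h,n\},\qquad h=0,\ldots,H-1,
$$

add up to $s$. Such an $n$ exists by continuity. Since $a_h=n$ for $h\ge H/2$,

$$
nH\le 2s. \tag{2}
$$

**Procedure F**

- Start with $G_0=\emptyset$ and $M_0=P(\emptyset)$.
- In round $k=1,2,\ldots$, test the model $M_{k-1}$ on new observations, whose number is Poisson with mean $n$.
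- For each such observation $x$, let $h=h_k(x)$ be the number of *earlier rounds* whose tested model does not contain $x$. If $x\notin M_{k-1}$ and $h<H$, keep $x$ with probability $a_h/n$. In all other cases discard it.
- At the end of the round, add the kept observations to $G_{k-1}$ to form $G_k$, and set $M_k=P(G_k)$.
- Stop when nothing has been kept for $H$ consecutive rounds, and return the current model. ∗

The number $h_k(x)$ is computed when $x$ arrives, by checking $x$ against the past models. These can be rebuilt from the kept observations.

An anomaly is thus taken more seriously the more often it would have contradicted the past models, up to a limit. After $H$ opportunities to be heard, it is disregarded for good.

**Proposition 1** *For every procedure $P$ and every $\mu$, the sequence $(G_k,M_k)$ can be defined jointly with a sample $S$, made of a Poisson number with mean $s$ of independent draws from $\mu$, so that the following hold.*

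*(i) Every kept observation belongs to $S$, and the returned model is exactly $P(S)$.*

*(ii) The model $P(S)$ is reached within $H\,c(P,S)$ rounds, and Procedure F stops within $H$ further rounds. The expected number of observations read is at most $2s\,(\mathbb E\,c(P,S)+1)$.*

*(iii) If $c(P)\le c$, with $c\ge1$, the total number $T$ of kept observations satisfies*

$$
\mathbb P\{T\ge 4c^2H+9r\}\le e^{-r}\qquad\text{for all } r\ge0.
$$
∗

The sample $S$ is a mathematical device. Apart from the kept observations, its members are never drawn. Note also that Procedure F does not need to know $c$.

### 2.4 The price of forgetting

Truncating Procedure F gives a learner with fixed limits on data and memory.

**Proposition 2** *Let $c\ge1$, $N\ge2$ and $17c^2\lceil\log_2N\rceil\le m\le N$. For every procedure with $c(P)\le c$, there is a faithful learner with memory $m$ such that, for every $\mu$,*

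$$
\mathbb E\,V(\hat M)\le\min\left\{\frac{4c^2+3}{N},\ \frac{c}{m+1}\right\}\le\frac{8c^2}{N+cm}.
$$
∗

**Example 1, continued** With $N=10^9$ points, 4590 slots give a disk of expected risk at most $3.9\cdot10^{-8}$. Simply storing 4590 points would give, by (1), a guarantee of about $6.5\cdot10^{-4}$. Storing all the points gives $3\cdot10^{-9}$. ∗

No faithful learner improves on Proposition 2 by more than a constant factor in the worst case.

**Proposition 3** *Let $1\le c\le m\le N$. There are a finite set $\mathcal X$ and a procedure with $c(P)\le c$ such that, under the uniform distribution on $\mathcal X$, every faithful learner with memory $m$ satisfies*

$$
\mathbb E\,V(\hat M)\ge\frac{c^2}{14\,(N+cm)}.
$$

*The procedure can be realized as a convex program in $c$ variables, with one convex constraint set per observation and ties broken lexicographically.* ∗

Let $\mathcal V(c,N,m)=\sup_P\inf_L\sup_\mu\mathbb E\,V(\hat M)$. Here $P$ ranges over all procedures of complexity at most $c$ on finite sets, and $L$ over the faithful learners with memory $m$. In the range of Proposition 2, the two results combine into

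$$
\boxed{\ \frac1{14}\cdot\frac{c^2}{N+cm}\ \le\ \mathcal V(c,N,m)\ \le\ 8\cdot\frac{c^2}{N+cm}\ } \tag{3}
$$

**Remark 1** The second factor $c$ has a simple origin. In the procedure of Proposition 3, what makes a good second dominant observation depends on the first, what makes a good third depends on the first two, and so on. A learner with an archive searches all $N$ observations for each of the $c$ roles. A learner without one must fill the roles in turn. It has about $N/c+m$ candidates for each, so each role contributes a risk of order $1/(N/c+m)$. ∗

## 3 Learners that accept every refutation

Procedure F discards observations that contradict its model. We now ask whether this can be avoided.

**Definition 3** (*strict learner*) A learner is *strict* if it announces a model $\hat M_t\in\mathcal M$ after each observation, with $\hat M_N=\hat M$, in such a way that

$$
x_t\in\hat M_t\quad(1\le t\le N),\qquad \hat M_1\preceq\hat M_2\preceq\cdots\preceq\hat M_N .
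$$
∗

The learner with a complete archive, $\hat M_t=P(\{x_1,\ldots,x_t\})$, is strict and satisfies (1). The learner that keeps only its current dominant observations is strict too. So is any learner that applies $P$ to its store together with the new observation, and then frees space in whatever way leaves the model unchanged.

**Proposition 4** *Let $1\le c\le m\le N$. The set $\mathcal X$ and the procedure in Proposition 3 can be chosen so that, in addition, every strict faithful learner with memory $m$ satisfies*

$$
\mathbb E\,V(\hat M)\ge\frac{1}{100\,(m+2^{-c}N)}.
$$
∗

For instance, take $N$ large, $c=\lceil\log_2N\rceil$ and $m=17c^3$. Every strict faithful learner then has an expected risk of order at least $1/\log^3N$. With the same memory, Proposition 2 gives an expected risk of order at most $(\log^2N)/N$.

## 4 Discussion

### 4.1 Certificates based on the observed complexity

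Since Proposition 1 reproduces the law of the model, it also preserves the law of the model's cost and every certificate known for its risk.

For example, Theorem 1 of Calafiore (2026) gives, for any procedure of Sect. 2.1, any sample $S$ of fixed size $\nu$ and any $\varepsilon\in(0,1)$,

$$
\mathbb P\{c(P,S)\le k,\ V(P(S))>\varepsilon\}\le\mathbb P\{\mathrm{Binomial}(\nu,\varepsilon)\le k\}.
$$

Let $G$ be the set kept by Procedure F. A dominant subset for $G$ is also dominant for $S$. Averaging over the Poisson size $\nu$ therefore yields

$$
\mathbb P\{c(P,G)\le k,\ V(P(G))>\varepsilon\}\le e^{-s\varepsilon}\sum_{j=0}^k\frac{(s\varepsilon)^j}{j!}.
$$

The rejection of models that turn out too complex, studied in Sect. 3 of Campi (2023), can thus be based on the kept observations alone. This certificate needs no prior bound on $c(P)$.

### 4.2 Conjectures, refutations and anomalies

Popper (1963) makes refutation the motor of theory change. Lakatos (1970) objects that working theories coexist with known anomalies. In the present idealized setting, the merit of each policy depends on memory.

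With a complete archive, accommodating every observation is compatible with the rate $c/N$. Without one, a revision can invalidate the selection of evidence made under the old model, and the discarded evidence cannot be recalled. Propositions 2 and 4 show that tolerating some anomalies can then be exponentially more efficient.

### 4.3 Limits of the results

Propositions 3 and 4 are worst-case statements. Their populations are very large and depend on $c$, $N$ and $m$. Particular procedures, such as the smallest rectangle with sides parallel to the axes, lose nothing by forgetting.

Both lower bounds use faithfulness. They do not apply to votes among models, or to other models that $P$ does not build from observed data.

Finally, we do not know whether the upper bound in (3) extends to memories between $c$ and order $c^2\log N$.

## 5 Derivation of the results

### 5.1 Frequently used facts

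By the definition of $P$, we have $S\subseteq P(S)$, and

$$
G\subseteq S\subseteq P(G)\quad\Longrightarrow\quad P(S)=P(G). \tag{4}
$$

Let $D$ be dominant for $S$. Two facts follow.

**(A)** If $D\subseteq G\subseteq S$, then $P(G)=P(S)$. Indeed, $D\subseteq G\subseteq P(D)$, and (4) applies.

**(B)** If $G\subseteq S$ and $P(G)\ne P(S)$, some member of $D$ lies outside $P(G)$. Otherwise $P(G\cup D)=P(G)$ by (4), whereas $P(G\cup D)=P(S)$ by (A).

To obtain (1), take $N+1$ observations and mark at most $c$ of them that form a dominant subset. By (A), each unmarked observation belongs to the model built from the other $N$. By symmetry, the last observation lies outside the model of the first $N$ with probability at most $c/(N+1)$.

### 5.2 Derivation of Proposition 1

**A table of random numbers.** We use the principle of deferred decisions, see Motwani and Raghavan (1995). To each *cell* $(x,h)$, with $x\in\mathcal X$ and $0\le h<H$, assign the *mass* $\mu(x)a_h$. Let $\xi(x,h)$ be independent Poisson variables whose means are these masses.

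Let $S$ contain $\sum_h\xi(x,h)$ copies of each $x$. These counts are independent Poisson variables with means $s\mu(x)$, so $S$ has the law in the statement.

Run Procedure F from the table as follows. In round $k$, for each $x\notin M_{k-1}$ with $h_k(x)<H$, *open* the cell $(x,h_k(x))$ and keep the $\xi(x,h_k(x))$ copies of $x$ found there.

The cells opened in a round are determined by the contents of those opened earlier. No cell is opened twice, since $h_k(x)$ increases after every round that excludes $x$. Given the past, the numbers of copies kept in round $k$ are therefore independent Poisson variables with means $\mu(x)a_{h_k(x)}$.

By Poisson thinning, the same holds in the actual procedure, where the mean is $n\cdot\mu(x)\cdot a_{h_k(x)}/n$. The two runs thus have the same law. From now on we use the run from the table, and let its rounds continue indefinitely.

**Parts (i) and (ii).** Clearly $G_k\subseteq S$. A member $x$ of $S$ has a nonempty cell, so it is kept no later than the $H$-th round that excludes it. Once kept, it belongs to all later models. Hence each member of $S$ is excluded in at most $H$ rounds.

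Let $D$ be a smallest dominant subset for $S$. By (B), every round that tests a model other than $P(S)$ excludes a member of $D$. There are at most $H|D|$ such rounds. Once the model equals $P(S)$, nothing more is kept. Thus $M_k=P(S)$ for all $k\ge H|D|$, and the stopping rule is met within $H$ further rounds.

The procedure cannot stop at another model. If nothing is kept in $H$ consecutive rounds, these rounds test the same model $P(G_k)$, and any member of $S$ outside it would have been kept. So $S\subseteq P(G_k)$, and (4) gives $P(G_k)=P(S)$.

In the actual procedure, the length of a round is independent of the event that the round takes place. The expected number of observations read is thus $n$ times the expected number of rounds. Together with (2), this completes (i) and (ii).

**Part (iii).** Put $K=cH$. Nothing is kept after round $K$. Call $\mathbf M(\xi)=(M_0,\ldots,M_{K-1})$ the *history*, and let $e(x)$ be the number of its entries that exclude $x$.

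The cells opened in the first $K$ rounds are those with $h\le e(x)-1$. Call a cell *passed* if $h\le e(x)-2$. Every passed cell is empty, because $x$ was excluded again after the cell had been opened.

Let $\Lambda$ be the total mass of the opened cells and $\Gamma$ that of the passed cells. Both are functions of the history. Each $x$ has at most one opened cell that is not passed, and $a_h\le1+\sum_{j<h}a_j$. Therefore

$$
\Lambda\le1+2\Gamma. \tag{5}
$$

We bound $\Gamma$ by a thinning argument in the style of Clarkson and Shor (1989). It rests on the following stability property.

Given any table, choose a dominant subset $D_k$ for $G_k$, with $|D_k|\le c$, for each $k=1,\ldots,K-1$. For every member of $\bigcup_kD_k$, protect one copy in the cell from which it was kept. At most $c(K-1)$ copies are protected.

Deleting unprotected copies leaves the history unchanged. To see this, suppose that $M_0,\ldots,M_{k-1}$ are unchanged. Then the same cells are opened in rounds $1,\ldots,k$, so the new kept set lies between $D_k$ and $G_k$. By (A), $M_k$ is unchanged too.

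Now obtain $\xi'$ from $\xi$ by deleting each copy independently with probability $1/2$. Its entries are independent Poisson variables with halved means.

Fix a possible history $\mathbf m$, whose passed cells have mass $\Gamma(\mathbf m)$. Let $A_{\mathbf m}$ be the set of tables that produce $\mathbf m$ after those cells have been emptied. Membership in $A_{\mathbf m}$ depends only on the other cells, so

$$
\mathbb P\{\mathbf M(\xi)=\mathbf m\}=e^{-\Gamma(\mathbf m)}\,\mathbb P\{\xi\in A_{\mathbf m}\},\qquad
\mathbb P\{\mathbf M(\xi')=\mathbf m\}=e^{-\Gamma(\mathbf m)/2}\,\mathbb P\{\xi'\in A_{\mathbf m}\}.
$$

By stability, $\mathbb P\{\xi'\in A_{\mathbf m}\}\ge2^{-c(K-1)}\,\mathbb P\{\xi\in A_{\mathbf m}\}$. It follows that

$$
e^{\Gamma(\mathbf m)/2}\,\mathbb P\{\mathbf M(\xi)=\mathbf m\}\le2^{c(K-1)}\,\mathbb P\{\mathbf M(\xi')=\mathbf m\}.
$$

Summing over $\mathbf m$ and using (5), we obtain

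$$
\mathbb E\,e^{\Lambda/4}\le e^{1/4}\,2^{c(K-1)}\le2^{cK}. \tag{6}
$$

Finally, let $z=5/4$. Given the past, the number of copies kept in a round is Poisson, with mean equal to the mass opened in that round. Conditioning round by round gives $\mathbb E[z^Te^{-\Lambda/4}]=1$. By the Cauchy–Schwarz inequality, (6) and $2\le z^4$,

$$
\mathbb E\,z^{T/2}\le\big(\mathbb E\,e^{\Lambda/4}\big)^{1/2}\le z^{2cK}.
$$

Markov's inequality yields $\mathbb P\{T\ge4cK+9r\}\le z^{-9r/2}\le e^{-r}$. □

### 5.3 Derivation of Proposition 2

Applying $P$ to the first $m$ observations gives the bound $c/(m+1)$, by (1).

For the other bound, put $\ell=\lceil\log_2N\rceil$ and $s=N/(4c)$. Then $s\ge2$ and $H\le2\ell$. Run $K=cH$ rounds of Procedure F.

The seed supplies the lengths of the rounds and the coin tosses, so the current round is known from $t$ and the seed. Write the kept observations in consecutive slots, leaving one blank slot after each round. All past models can then be rebuilt from the slots.

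An observation that does not fit is dropped. At time $N$, return $P$ of the stored observations, whether or not the rounds are complete. This learner is faithful. It returns $M_K$ unless the data or the slots run out.

The total length of the $K$ rounds is Poisson with mean $cHn\le2cs=N/2$. By Chebyshev's inequality, it exceeds $N$ with probability at most $2/N$.

By Proposition 1(iii), except with probability at most $1/N$, the number of slots needed is at most

$$
4c^2H+9\ln N+cH\le(8+9\ln2+2)\,c^2\ell\le m.
$$

By Proposition 1(ii), $M_K$ has the law of $P(S)$, where the size $\nu$ of $S$ is Poisson with mean $s$. Hence (1) gives

$$
\mathbb E\,V(M_K)\le\mathbb E\,\frac{c}{\nu+1}\le\frac cs=\frac{4c^2}{N}.
$$

Adding the two exceptional probabilities gives $(4c^2+3)/N\le7c^2/N$.

The learner uses whichever method has the better bound. The smaller of the fractions $7c^2/N$ and $c^2/(cm)$ is at most $8c^2/(N+cm)$. □

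### 5.4 A procedure that is hard to run with little memory

The procedure below makes $c$ successive cuts, and each cut reshuffles the order used by the following ones. Reshuffling of this kind also underlies the lower bounds for random pivoting of Matoušek and Szabó (2006) and Milatz (2018).

Fix $c$, $m$ and $N$. Let $q>c$ be an odd prime, let $\mathcal X=\mathbb Z_q^c$, so that $Q=q^c$, and let $\mu$ be uniform. The $i$-th coordinate of $x$ is written $x^{(i)}$. Throughout, $o(1)$ denotes a quantity that tends to zero as $q\to\infty$, uniformly over learners. By conditioning on the seed, it suffices to treat deterministic learners.

**The procedure.** Given $y=(y_1,\ldots,y_c)\in\mathcal X^c$, define the *score* of $x$ at level $i$ as

$$
\sigma_i(x)=x^{(i)}+y_1^{(i)}+\cdots+y_{i-1}^{(i)}\pmod q,
$$

taken in $\{0,\ldots,q-1\}$. Let $<_i$ order $\mathcal X$ by increasing score, with ties resolved by a fixed order. It depends only on $y_1,\ldots,y_{i-1}$. Put

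$$
M(y)=\{x:\ x\ge_iy_i\ \text{ for all } i\}.
$$

Say that $y$ *precedes* $y'$ if $y_i>_iy_i'$ at the first position where they differ. This is a total order.

For nonempty $S$, define $y(S)$ by taking, for $i=1,\ldots,c$ in turn, $y_i$ to be the $<_i$-least member of $S$. Then $S\subseteq M(y(S))$. Moreover, if $S\subseteq M(y')$, then $y(S)$ equals or precedes $y'$. In particular, $M(y(S))=M(y(S'))$ implies $y(S)=y(S')$. We call $y(S)$ the *label* of the model $M(y(S))$.

Let $\mathcal M$ consist of $\emptyset$, placed first, and of the models $M(y(S))$, ordered by their labels. Then $P(S)=M(y(S))$ for nonempty $S$. The entries of the label form a dominant subset, so $c(P)\le c$.

Write $u_i=\sigma_i(y_i)$. A member of $M(y)$ has score at least $u_i$ at every level, and the $c$ scores of a uniform $x$ are independent and uniform. Hence

$$
V(M(y))\ge1-\prod_{i=1}^c\Big(1-\frac{u_i}{q}\Big). \tag{7}
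$$

**Realization as a convex program.** We assign distinct integer points $p(w)\in\mathbb Z^i$ to the tuples $w\in\mathcal X^i$, by induction on $i$, starting with the empty tuple. For $w\in\mathcal X^{i-1}$, let $\rho(w,x)\in\{1,\ldots,Q\}$ be the rank of $x$ in the order $<_i$ determined by $w$. Define

$$
g_i(\vartheta;x)=\max_{w\in\mathcal X^{i-1}}\big\{Q\,(2\,p(w)\cdot\vartheta-|p(w)|^2)-\rho(w,x)\big\},\qquad\vartheta\in\mathbb R^{i-1}.
$$

This function is convex in $\vartheta$. Distinct integer points are at distance at least one, so at $\vartheta=p(w)$ the maximum is attained by $w$ itself. Thus

$$
g_i(p(w);x)=Q|p(w)|^2-\rho(w,x).
$$

Setting $p(w,x)=(p(w),g_i(p(w);x))$ gives distinct integer points and completes the induction.

Associate with $x$ the convex constraint

$$
\theta_i\ge g_i(\theta_1,\ldots,\theta_{i-1};x),\qquad i=1,\ldots,c.
$$

Minimize $\theta_1$ over $\theta\in[-Q-1,\infty)^c$, breaking ties by $\theta_2,\ldots,\theta_c$. For nonempty $S$, solving one coordinate at a time gives $\theta=p(y(S))$. This point satisfies the constraint of $x$ exactly when $x\in M(y(S))$. For empty $S$, the solution satisfies no observation's constraint. The program therefore realizes $P$.

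**What the memory can hold.** Let $Y$ be the set of entries of the label of $\hat M$, with $Y=\emptyset$ if $\hat M=\emptyset$. For a faithful learner, $Y\subseteq\{x_1,\ldots,x_N\}$. The next lemma shows that no encoding keeps more than $m$ past observations available for use in $Y$.

**Lemma 1** *There are sets $J_t\subseteq\{1,\ldots,t\}$, for $0\le t<N$, with $|J_t|\le m$ and $J_t$ determined by $x_1,\ldots,x_t$, such that with probability $1-o(1)$*

$$
j\le t<N\ \text{ and }\ x_j\in Y\quad\Longrightarrow\quad j\in J_t. \tag{8}
$$

*Proof* Let $W_t$ be the content of the slots at time $t$. For each possible value $w$, put

$$
\pi_{t,w}(x)=\mathbb P\{x\in Y\mid W_t=w\},\qquad L_{t,w}=\{x:\pi_{t,w}(x)\ge1/\ln Q\}.
$$

Since $|Y|\le c$, we have $|L_{t,w}|\le c\ln Q$. Let $J_t^*=\{j\le t:x_j\in L_{t,W_t}\}$.

The output depends on $x_1,\ldots,x_t$ only through $W_t$. For $j\le t$, therefore,

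$$
\mathbb P\{x_j\in Y\mid x_1,\ldots,x_t\}=\pi_{t,W_t}(x_j).
$$

So (8), with $J_t^*$ in place of $J_t$, fails with probability at most $N^2/\ln Q$.

A union bound over $t$, over $w$ and over sets of $m+1$ indices gives

$$
\mathbb P\{|J_t^*|>m\text{ for some }t\}\le N\,(Q+1)^m\,N^{m+1}\Big(\frac{c\ln Q}{Q}\Big)^{m+1}=o(1).
$$

Take $J_t=J_t^*$ if $|J_t^*|\le m$, and $J_t=\emptyset$ otherwise. □

### 5.5 Derivation of Proposition 3

Suppose that (8) holds and that $\hat M$ has label $(x_{t_1},\ldots,x_{t_c})$. Put $\tau_0=0$ and $\tau_i=\max\{t_1,\ldots,t_i\}$. If $\tau_i>\tau_{i-1}$, then $t_i=\tau_i$. If $\tau_i=\tau_{i-1}$, then (8) gives $t_i\in J_{\tau_i-1}\cup\{\tau_i\}$.

The indices can therefore be described by a *code*. A code consists of integers $1\le\tau_1\le\cdots\le\tau_c\le N$, together with a number $r_i\in\{0,\ldots,m\}$ for each $i$ with $\tau_i=\tau_{i-1}$. It is decoded as follows. If $r_i\ge1$ and $J_{\tau_i-1}$ has an $r_i$-th smallest element, that element is $t_i$. In all other cases $t_i=\tau_i$.

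Put $B=N+c(m+1)$. Grouping the codes by the number $k$ of distinct $\tau_i$, and using $1/k!\le c^{c-k}/c!$, we find that their number is

$$
\sum_{k=1}^c\binom Nk\binom{c-1}{k-1}(m+1)^{c-k}
\le\frac1{c!}\sum_{k=0}^c\binom ckN^k\big(c(m+1)\big)^{c-k}=\frac{B^c}{c!}. \tag{9}
$$

Now fix a code, without conditioning on (8). For the decoded indices, consider

$$
u_i=x_{t_1}^{(i)}+\cdots+x_{t_i}^{(i)}\pmod q,\qquad i=1,\ldots,c.
$$

We claim that these variables are independent and uniform.

Let $\tau$ be one of the values $\tau_i$, and condition on $x_1,\ldots,x_{\tau-1}$. This determines every $t_i$ with $\tau_i\le\tau$ and every $u_i$ with $\tau_i<\tau$. For each $i$ with $\tau_i=\tau$, the variable $u_i$ equals a known quantity plus $\kappa_ix_\tau^{(i)}$, where $\kappa_i$ is the number of $j\le i$ with $t_j=\tau$. Since $1\le\kappa_i\le c<q$, the factor $\kappa_i$ is invertible modulo $q$. Different $i$ use different coordinates of $x_\tau$. The claim follows by taking the values $\tau$ in increasing order.

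Consequently, for $v>0$,

$$
\mathbb P\Big\{\sum_iu_i\le vq\Big\}\le q^{-c}\binom{\lfloor vq\rfloor+c}{c}\le\frac{(v+c/q)^c}{c!}. \tag{10}
$$

Choose $v=c^2/(e^2B)$ and recall that $c!\ge e\,(c/e)^c$. By Lemma 1, (9) and (10), the probability that $\hat M$ has a label with $\sum_iu_i\le vq$ is at most

$$
\frac{(vB)^c}{(c!)^2}+o(1)\le e^{-2}+o(1).
$$

In all other cases $V(\hat M)\ge1-e^{-v}$, either by (7) or because $\hat M$ is empty.

Since $c\le m\le N$, we have $v\le e^{-2}$ and $B\le\frac32(N+cm)$. Using $1-e^{-v}\ge v(1-v/2)$, we conclude that

$$
\mathbb E\,V(\hat M)\ge(1-e^{-2})\Big(1-\frac{e^{-2}}2\Big)\frac{2}{3e^2}\cdot\frac{c^2}{N+cm}-o(1).
$$

The numerical factor exceeds $0.072>1/14$, so every sufficiently large $q$ gives the result. □

### 5.6 Derivation of Proposition 4

We show that strictness forces the first entries of the label, and that each forced entry uses up half of the remaining data on average.

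**A sequence determined by the data.** Set $\tau_0=0$. For $i\le c$, as long as $\tau_{i-1}<N$, compute the scores $\sigma_i$ from the prefix $x_{\tau_1},\ldots,x_{\tau_{i-1}}$. Let $\tau_i$ be the index $t\in\{\tau_{i-1}+1,\ldots,N\}$ that minimizes $\sigma_i(x_t)$, with ties broken uniformly at random. Put $N_i=N-\tau_i$, with the convention that this sequence stays at zero once it gets there.

The *old candidates* at level $i\ge2$ are the indices in

$$
C_i=J_{\tau_{i-1}-1}\cup\{\tau_{i-1}\},
$$

and we set $C_1=\emptyset$. The scores $\sigma_i$ and the set $C_i$ are defined whenever $\tau_{i-1}$ is.

The indices $\tau_1,\ldots,\tau_{i-1}$ depend only on coordinates $1,\ldots,i-1$ of the data and on the earlier tie-breaks. Condition on these, and on all observations that precede time $\tau=\tau_{i-1}$. Then $C_i$ is known, and the coordinates $x_t^{(i)}$ with $t\ge\tau$ are still independent and uniform.

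The score of an old candidate is a known quantity plus $x_\tau^{(i)}$ or $2x_\tau^{(i)}$, so it is uniform. The scores of the $N_{i-1}$ later observations are independent and uniform, and they are independent of the scores of the old candidates. Three consequences follow.

1. Given its past, $N_i$ is uniform on $\{0,\ldots,N_{i-1}-1\}$ whenever $N_{i-1}\ge1$. Hence $\mathbb E\,N_i\le2^{-i}N$. Also, the sequence visits a given $k<N$ with probability at most $1/(k+1)$, because it is uniform on $\{0,\ldots,k\}$ when it first enters that set.
2. With probability $1-o(1)$, at no level do two of the later observations have equal scores.
3. Call level $i$ *exceptional* if an old candidate has a score at most $\sigma_i(x_{\tau_i})$. The conditional probability of this event is at most $(m+1)/(N_{i-1}+1)+o(1)$.

**Three unlikely events.** Put

$$
b=\big\lceil4(m+1+2^{1-c}N)\big\rceil,\qquad v=\frac1{4(m+b)}.
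$$

Let $I$ be the least $i\in\{0,\ldots,c-1\}$ with $N_i<b$.

First, by Markov's inequality, $I$ fails to exist with probability at most $2^{1-c}N/b$.

Second, level 1 is never exceptional, so the probability that some level $i$ with $N_{i-1}\ge b$ is exceptional is at most

$$
\sum_{k\ge b}\frac{m+1}{(k+1)^2}+o(1)\le\frac{m+1}{b}+o(1).
$$

Third, at level $I+1$ the old candidates and the later observations number at most $m+b$, and each has a conditionally uniform score. The probability that $I$ exists and one of these scores is below $vq$ is at most $(m+b)v+o(1)$.

These three bounds add up to at most $1/2+o(1)$. With probability at least $1/2-o(1)$, therefore, none of the three events occurs, there are no ties of the kind in point 2, and (8) holds. Assume that this is the case.

**The forced entries.** Let $y$ be the label of $\hat M$ and $y(t)$ that of $\hat M_t$. These models are nonempty because $x_t\in\hat M_t$. We prove by induction on $i\le I$ that

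$$
y(t)\ \text{ begins with }\ x_{\tau_1},\ldots,x_{\tau_i}\qquad\text{for all } t\ge\max\{\tau_i,1\}. \tag{11}
$$

For $i=0$ there is nothing to prove. Assume (11) for $i-1$. The labels $y(t)$ with $t>\tau_{i-1}$ then share the order $<_i$, and strictness gives

$$
y_i\le_iy_i(t')\le_iy_i(t)\le_ix_t\qquad\text{for }\tau_{i-1}<t\le t'\le N. \tag{12}
$$

In particular, $\sigma_i(y_i)\le\sigma_i(x_{\tau_i})$.

By faithfulness, $y_i=x_j$ for some $j$. If $j\le\tau_{i-1}$, then $j\in C_i$ by (8), so level $i$ is exceptional. This has been ruled out, because $N_{i-1}\ge b$. Thus $j>\tau_{i-1}$, and the absence of ties gives $j=\tau_i$. Taking $t=\tau_i$ in (12) now proves (11) for $i$.

**Conclusion.** By (11), the label $y$ begins with $x_{\tau_1},\ldots,x_{\tau_I}$. By faithfulness and (8), its next entry is an old candidate or a later observation at level $I+1$. Hence $u_{I+1}\ge vq$, and (7) gives $V(\hat M)\ge v$.

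Since $m+b\le5m+5+8\cdot2^{-c}N\le10\,(m+2^{-c}N)$, we obtain

$$
\mathbb E\,V(\hat M)\ge\frac{1/2-o(1)}{40\,(m+2^{-c}N)}.
$$

Every sufficiently large $q$ thus satisfies both Proposition 3 and Proposition 4. □
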